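\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\bG}{\bar G}
\newcommand{\sS}{\mathcal S}
\newcommand{\bone}{\mathbf 1}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\bsq}{\vrule height .9ex width .8ex depth -.1ex}
\allowdisplaybreaks

\begin{document}

\title{\Large Closure of Residual-Time Fluid Models for $G_t/GI/N+GI$ Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fluid model of the $G_t/GI/N+GI$ queue can be written in terms of elapsed times or of residual times, but the existing residual-time formulations also use the arrival rate before time zero. We ask whether the residual service and patience times of the customers present, together with the future arrival rate, determine the future by themselves. We assume that service and patience times have densities and finite means, and that the initial waiting times have no atoms. The answer is yes, among all states with head-of-line waiting time below $w$, if and only if the patience hazard rate is eventually constant or $w\le L$. The critical waiting time $L$ depends only on the patience distribution. We compute it from the growth of the characteristic function and the Beurling--Malliavin density of its poles. It is infinite for lognormal patience, it is zero for phase-type patience, and every value in between occurs. We also find all pairs of initial states with the same residual-time processes. This gives the complete list of initial states that satisfy Kang and Pang's condition for equivalence with Zhang's fluid model. Finally, for a smooth non-exponential patience distribution whose derivatives are bounded outside neighborhoods of the origin, the queue length is not a H\"older function of the residual initial data.
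\end{abstract}

{\it Keywords}: many-server queues with abandonment, fluid models, residual patience times, state descriptors, mean-periodic functions, Beurling--Malliavin density

\section{Introduction}

In the $G_t/GI/N+GI$ queue, customers arrive at a time-dependent rate to a pool of $N$ servers. They are served first-come-first-served (FCFS), and they leave unserved if their patience runs out while they wait. With general service and patience distributions, the number of customers does not determine the future of the system, even in the many-server fluid limit. The state must also contain a clock for each customer, which shows either the time already spent or the time that remains.

Fluid models with clocks of the first kind were introduced by Whitt \cite{W} and, building on Kaspi and Ramanan \cite{KaR}, by Kang and Ramanan \cite{KR}. Zu\~niga \cite{Zu} weakened the assumptions on the distributions. These models are closed: the measures of elapsed times at one instant and the arrival rate after that instant determine everything that follows.

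Zhang \cite{Z} used clocks of the second kind. His model has a virtual queue, which retains customers who have already abandoned, and it supposes that the initial customers arrived at the same constant rate as the later ones. Kang and Pang \cite{KP} compared the two approaches. To each solution of the elapsed-time model they attached two measure-valued processes, which record the residual times of the customers actually in queue and in service. They showed that a solution can be reproduced by Zhang's model exactly when an implicit condition holds along its whole trajectory, and they exhibited a one-parameter family of initial queues for which it does. They also observed that for exponential distributions different elapsed-time measures can have the same residual-time measure. Long and Zhang \cite{LZ} then extended Zhang's model to time-varying arrivals. They noted that the residual patience times of two customers do not tell which of them is first in line. They supplied the order through the arrival rate at negative times, which carries the same information as the elapsed waiting times.

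This leaves a question about the residual-time processes of \cite{KP}. {\it Do they form a fluid model in their own right?} In other words, do their values at time zero and the future arrival rate determine their later values? For the servers there is no difficulty. For the queue, one must know the residual patience distribution of the fluid at the head of the line. The two-customer example does not decide the matter, because in the fluid limit the residual measure is an exact mixture of conditional distributions, and it may be possible to undo the mixing.

Our main result, Theorem \ref{main}, answers the question for service and patience distributions with densities and finite means. Among states with head-of-line waiting time below $w$, the residual-time description is closed if and only if the patience hazard rate is eventually constant or $w$ is at most a critical value $L$. The service distribution plays no role. When closure fails, it fails for two systems that start empty, and the failure shows in the total fluid content. Theorem \ref{formula} gives a formula for $L$. Thus the description is closed, for all finite waiting times, when patience is exponential, uniform, lognormal, Pareto or Weibull. It is not closed for any non-exponential phase-type distribution, however short the waits are. In that case no truncation of the virtual queue is possible (Corollary \ref{virtual}). For gamma patience, closure fails exactly when the shape parameter is $2,3,4,\dots$. If customers reconsider leaving at renewal epochs whose largest possible spacing is $c$, then $L=c$ (Corollary \ref{examples}).

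Our second result, Theorem \ref{rigid}, identifies the information that a state really needs. Two solutions have the same residual-time processes if and only if their initial residual service measures agree and their initial queues have the same residual patience distribution at every position in line. From this we solve the condition of Kang and Pang (Corollary \ref{zhang}). Their family of initial queues is the only one unless the hazard rate is eventually periodic or eventually constant, and we list all the others in those two cases.

Our third result, Theorem \ref{unstable}, shows that closure does not bring stability. For lognormal, Pareto and non-exponential Weibull patience, an error $\delta$ in the residual data near an equilibrium can move the queue length by a constant times $(\log(1/\delta))^{-3}$. We do not claim that the exponent $3$ is optimal.

The map from ages to residual lifetimes has been studied as a statistical inverse problem in demography \cite{Mu}. Its kernel belongs to the theory of mean-periodic functions \cite{Ka,Ko57}, and $L$ is a half-line version of the classical mean period. Theorem \ref{formula} is proved with the standard tools of that subject and of Hardy spaces, as in \cite{DSS,MP}, together with the theorem of Beurling and Malliavin \cite{BM}. The queueing problem is to decide which elements of the kernel are later exposed by the FCFS dynamics.

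\medskip
{\it Organization of the paper.} Section \ref{secModel} recalls the fluid model, states the closure theorem and computes $L$. Section \ref{secRigid} compares solutions with the same residual-time processes and treats Zhang's model. Section \ref{secSens} concerns sensitivity to the initial data. The closure theorem is proved in Section \ref{secProof}.

\medskip
{\it Notation.} The total mass of a nonnegative measure $\xi$ is $|\xi|$. The open lower half-plane is $\CC_-$, and $H^2(\CC_-)$ is its Hardy space; see \cite{Ga} for the factorization theory. The infimum of the empty set is $\infty$. When two solutions are compared, the quantities belonging to the second carry a tilde.

\section{Fluid models tracking elapsed and residual times}\label{secModel}

Throughout, the patience distribution $G$ and the service distribution $G^s$ have densities $g$ and $g^s$ and finite means. The right ends of their supports are $H$ and $H^s$. We put $\bG\doteq1-G$, with $\bG=1$ and $g=0$ on $(-\infty,0)$, and $h\doteq g/\bG$ on $[0,H)$. For $0\le y<H$ let
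\[
\bG_y(x)\doteq \bG(y+x)/\bG(y).
\]
The functions $\bG^s$ and $\bG^s_y$ are defined in the same way. The arrival rate $\la(\cdot)\ge0$ is locally integrable, and $E(t)\doteq\int_0^t\la(s)ds$.

\subsection{Kang-Ramanan's fluid model and its residual-time processes}

A {\it state} is a pair $(\xi_0,\nu_0)$. Here $\xi_0$ is a finite measure on $[0,H)$ without atoms, $\nu_0$ is a measure on $[0,H^s)$ with $|\nu_0|\le1$, and $|\nu_0|=1$ if $\xi_0\ne0$. The two measures record the elapsed times of the fluid in queue and in service.

\begin{definition}\label{model}
A fluid model solution with initial state $(\xi_0,\nu_0)$ and arrival rate $\la(\cdot)$ consists of measures $\eta_t,\nu_t$, a function $Q$, and a continuous non-decreasing function $K$ with $K(0)=0$, such that for all $t\ge0$ and all bounded Borel $\psi$,
\begin{align}
\int\psi\,d\eta_t&=\int\psi(y+t)\bG_y(t)\,\xi_0(dy)+\int_0^t\psi(t-s)\bG(t-s)\la(s)\,ds,\label{eta}\\
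\int\psi\,d\nu_t&=\int\psi(y+t)\bG^s_y(t)\,\nu_0(dy)+\int_0^t\psi(t-s)\bG^s(t-s)\,dK(s),\label{nu}\\
Q(t)&=|\xi_0|+E(t)-K(t)-R(t),\qquad R(t)\doteq\int_0^t\!\!\int h\,d\xi_s\,ds,\label{bal}
\end{align}
and, with $B(t)\doteq|\nu_t|$,
\[
0\le Q(t)\le|\eta_t|,\qquad B(t)\le1,\qquad Q(t)(1-B(t))=0 .
\]
Here $\xi_t$ is the restriction of $\eta_t$ to $[0,\chi(t)]$, and $\chi(t)\doteq\inf\{x\ge0:\eta_t[0,x]\ge Q(t)\}$.
\end{definition}

This is the model of \cite{KR}. The measure $\eta_t$ is the potential queue and $\xi_t$ is the real queue. The function $\chi$ is the head-of-line waiting time, and $K$ and $R$ count entries into service and abandonments. The total content is $X\doteq B+Q$.

\begin{remark}\label{known} $($Known properties.$)$
There is a unique solution for every state and every arrival rate \cite[Theorems 3.5 and 4.4]{Zu}; see also \cite{KR} and \cite[Section 2.3]{KP}. The function $\chi(t)-t$ is non-increasing \cite[Lemma 2.1]{KP}. By \eqref{eta}, the mass of $\eta_{t_0}$ beyond $\chi(t_0)$ stays to the right of all other mass. So a solution on $[0,t_0]$, followed by the solution started from $(\xi_{t_0},\nu_{t_0})$, is a solution on $[0,\infty)$. Hence uniqueness holds on bounded time intervals, and the model can be restarted at any time.
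\end{remark}

The {\it residual-time processes} of \cite[Section 3.1]{KP} are the measures on $(0,\infty)$ given by
\[
\xi^\ell_t(x,\infty)\doteq\int\bG_y(x)\,\xi_t(dy),\qquad
\nu^\ell_t(x,\infty)\doteq\int\bG^s_y(x)\,\nu_t(dy),\qquad x\ge0 .
\]
The first is denoted by $\eta^\ell_t$ in \cite{KP}. Their masses are $Q(t)$ and $B(t)$. By \eqref{nu},
\begin{equation}\label{nul}
\nu^\ell_t(x,\infty)=\nu_0^\ell(t+x,\infty)+\int_0^t\bG^s(t+x-s)\,dK(s).
\end{equation}
For $x=0$ this is the renewal equation
\begin{equation}\label{ren}
K(t)=B(t)-\nu^\ell_0(t,\infty)+\int_0^tK(t-s)g^s(s)\,ds .
\end{equation}
In particular, $\nu_0^\ell$ and the values of $B$ on $[0,t]$ determine $K$ on $[0,t]$.

\subsection{Closure of the residual-time description}

For $0<w\le\infty$, let $\sS_w$ be the set of states with $\chi(0)<w$.

\begin{definition}
The residual-time description is closed on $\sS_w$ if any two solutions with the same arrival rate, with initial states in $\sS_w$, and with $(\xi_0^\ell,\nu_0^\ell)=(\tilde\xi_0^\ell,\tilde\nu_0^\ell)$, satisfy $(\xi_t^\ell,\nu_t^\ell)=(\tilde\xi_t^\ell,\tilde\nu_t^\ell)$ for all $t\ge0$.
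\end{definition}

We call $G$ {\it eventually exponential} if $H=\infty$ and $h$ is a.e.\ constant on some half-line. When $H=\infty$ and $r\ge0$, let $L_r$ be the infimum of those $b>0$ for which some nonzero finite signed measure $\sigma$ on $[0,b]$ satisfies
\begin{equation}\label{ker}
\int\bG(x+y)\,\sigma(dy)=0\qquad\text{for all }x\ge-r .
\end{equation}
The {\it critical waiting time} is $L\doteq L_0$. When $H<\infty$ we set $L\doteq\infty$.

Equation \eqref{ker} is preserved by taking real and imaginary parts, and by convolution with a smooth function supported in $(0,\ep)$. So complex measures give the same infimum, and for every $b>L_r$ there is a solution $\sigma(dy)=f(y)dy$ with $f\in C_c^\infty(0,b)$ real and nonzero.

\begin{theorem}\label{main}
For $0<w\le\infty$ the following are equivalent.

$(a)$ The residual-time description is closed on $\sS_w$.

$(b)$ For initial states in $\sS_w$, the function $X$ is determined by $(\xi^\ell_0,\nu^\ell_0)$ and $\la(\cdot)$.

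$(c)$ $G$ is eventually exponential, or $w\le L$.

\noindent If $(c)$ fails, there are two solutions that start empty, with positive piecewise continuous arrival rates, and a time $t_0$ with the following properties. The states at $t_0$ lie in $\sS_w$ and have the same residual measures. The arrival rates agree after $t_0$. The total contents differ at some time after $t_0$.
\end{theorem}

The proof is given in Section \ref{secProof}.

\subsection{The critical waiting time}

Let $\varphi(z)\doteq\int e^{izx}g(x)dx$ for $\operatorname{Im}z\ge0$. Consider the following condition.

\medskip
(M) {\it $\varphi$ extends meromorphically to $\CC$, and the sequence $\Lambda$ of its poles, repeated according to multiplicity, satisfies $\sum_{\zeta\in\Lambda}|\operatorname{Im}(1/\zeta)|<\infty$.}
\medskip

Since $|\varphi|\le1$ on the closed upper half-plane, the poles lie in $\CC_-$. Under (M), let $\Pi$ be the Blaschke product of $\CC_-$ with zeros $\Lambda$, and put
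\[
\tau\doteq\inf\{c\in\RR:\ e^{-icz}\Pi(z)\varphi(z)\text{ is bounded in }\CC_-\}.
\]
Form the real sequence $1/\operatorname{Re}(1/\zeta)$, where $\zeta\in\Lambda$ and $\operatorname{Re}\zeta\neq0$. The {\it Beurling--Malliavin density} $D^*(\Lambda)$ is the supremum of those $d\ge0$ for which there are disjoint bounded intervals $I_j$, each containing at least $d|I_j|$ terms of this sequence, with
\[
\sum_j\frac{|I_j|^2}{1+\operatorname{dist}(0,I_j)^2}=\infty .
\]
We use the Beurling--Malliavin theorem \cite{BM} in the following form; see \cite{Ko} and \cite[Section 1.1]{MP}. If $\sum_{\zeta\in\Lambda}|\operatorname{Im}(1/\zeta)|<\infty$, then $2\pi D^*(\Lambda)$ is the infimum of the lengths of intervals that carry a nonzero $L^2$ function whose Fourier transform vanishes on $\Lambda$, with multiplicities.

\begin{theorem}\label{formula}
Let $H=\infty$ and $r\ge0$. If {\rm(M)} fails, then $L_r=\infty$. If {\rm(M)} holds, then
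\begin{equation}\label{Lr}
L_r=(\tau+r)^++2\pi D^*(\Lambda).
\end{equation}
\end{theorem}

\noindent{\it Proof.} For $0\ne f\in L^2(0,b)$ define
\[
F(z)\doteq\int e^{-izy}f(y)\,dy,\qquad k(x)\doteq\int g(x+y)f(y)\,dy,\quad x\in\RR .
\]
Then $F$ is entire and belongs to $H^2(\CC_-)$. The function $k$ is in $L^1\cap L^2$ and vanishes on $(-\infty,-b)$. Its transform $\hat k(z)\doteq\int e^{izx}k(x)dx$ equals $\varphi(z)F(z)$ for $\operatorname{Im}z\ge0$. Moreover $\int\bG(x+y)f(y)dy=\int_x^\infty k$. So $f\,dy$ solves \eqref{ker} if and only if $k=0$ a.e.\ on $(-r,\infty)$. By the Paley--Wiener theorem, this holds if and only if
\begin{equation}\label{hardy}
e^{irx}\varphi(x)F(x)\text{ is the boundary function of an element of }H^2(\CC_-).
\end{equation}

Suppose that $f\,dy$ solves \eqref{ker}, and let $c\ge0$ be the left end of the support of $f$. Then $k$ has compact support, so $\varphi=\hat k/F$ is meromorphic in $\CC$. Its poles are among the zeros of $F$ in $\CC_-$, which satisfy the Blaschke condition. Thus (M) holds, and the Beurling--Malliavin theorem gives $b-c\ge2\pi D^*(\Lambda)$.

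The canonical factorization of $F$ in $\CC_-$ is $F=e^{-icz}\Pi\,\Pi_1O$, where $\Pi_1$ is a Blaschke product and $O$ is outer. There is no other singular factor because $F$ is entire, and the exponent is $c$ by the Paley--Wiener theorem. The function $U\doteq e^{-i(c-r)z}\Pi\varphi$ is holomorphic in $\CC_-$, and $U\Pi_1=e^{irz}\hat k/O$ belongs to the Smirnov class. Its boundary values have modulus $|\varphi|\le1$, so $U\Pi_1$ is bounded. Dividing out a Blaschke product preserves the bound, so $U$ is bounded. Hence $\tau\le c-r$, and $c\ge(\tau+r)^+$. This proves the first assertion and the inequality $\ge$ in \eqref{Lr}.

Conversely, assume (M) and suppose that the right side of \eqref{Lr} is finite. Take $c>(\tau+r)^+$ and $d>2\pi D^*(\Lambda)$. There is a nonzero $f_0\in L^2(0,d)$ whose transform $F_0$ vanishes on $\Lambda$, so that $F_0/\Pi\in H^2(\CC_-)$. For $f\doteq f_0(\cdot-c)$ we get
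\[
e^{irz}\varphi F=\big(e^{-i(c-r)z}\Pi\varphi\big)\,(F_0/\Pi)\in H^2(\CC_-).
\]
By \eqref{hardy}, $L_r\le c+d$. ~~~\bsq

\begin{coro}\label{examples}
$(i)$ $L=\infty$ if $G$ has no finite exponential moment of positive order, if all its exponential moments are finite, or if it is a gamma distribution with non-integer shape.

$(ii)$ If $\varphi$ is rational, in particular if $G$ is of phase type, then $L_r=r$. Unless such a $G$ is exponential, the residual-time description is not closed on any $\sS_w$.

$(iii)$ Let $G$ be the distribution of $U_1+\dots+U_M$. Here the $U_i>0$ are i.i.d.\ with a density and with essential supremum $c<\infty$, and $M$ is independent of them with $P(M>n)=\beta^n$ for $n\ge0$, where $0<\beta<1$. Then $L=c$, and the description is closed on $\sS_w$ if and only if $w\le c$.
\end{coro}

\noindent{\it Proof.} (i) We may assume $H=\infty$. Under (M), $\varphi$ is holomorphic at $0$, so $G$ has a finite exponential moment. For a gamma distribution with non-integer shape, $\varphi$ has a branch point, so (M) fails. If all exponential moments are finite, then $\Lambda$ is empty, and $\varphi(-iy)\ge e^{xy}\bG(x)$ for all $x,y>0$ gives $\tau=\infty$.

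(ii) Here $\Lambda$ is finite, so $D^*(\Lambda)=0$. The function $\Pi\varphi$ is rational, nonzero and bounded in $\CC_-$, so $\tau=0$. On $[0,\infty)$ the function $\bG$ is an exponential polynomial. By analyticity $H=\infty$, and $G$ is eventually exponential only if it is exponential. Now apply Theorems \ref{main} and \ref{formula}.

(iii) For $x\ge c$ we have $\bG(x)=\beta\,\mathbb E[\bG(x-U_1)]$. So $\sigma=\delta_c-\beta P(c-U_1\in\cdot)$ solves \eqref{ker} with $r=0$, and $L\le c$.

For the reverse inequality we use the following fact \cite[Lecture 17]{Le}. If the support of a finite measure has a convex hull of length $d$, its Fourier transform has $(d/\pi+o(1))s$ zeros in $|z|\le s$ as $s\to\infty$. Let $u$ be the characteristic function of $U_1$. Then $\varphi=(1-\beta)u/(1-\beta u)$, and the poles of $\varphi$ are the zeros of $1-\beta u$. There are $(c/\pi+o(1))s$ of them in $|z|\le s$. If $0\ne f\in L^2(0,b)$ solves \eqref{ker}, they are all zeros of $F$, as in the preceding proof. Hence $b\ge c$. Finally, $G$ is not eventually exponential, since otherwise $\varphi$ would have only one pole. ~~~\bsq

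\medskip
The numbers $L_r$ measure how much of the virtual queue of \cite{Z,LZ} is needed. The virtual queue of a state in $\sS_w$ is
\[
\mathcal R_0(x,\infty)\doteq\int\bG_y(x)\,\xi_0(dy),\qquad x\in\RR ;
\]
see \cite[Section 4]{LZ}. It is carried by $(-w,\infty)$. Restricting it to $(-r,\infty)$ amounts to forgetting each customer $r$ time units after abandonment.

\begin{coro}\label{virtual}
Suppose that $H=\infty$ and $G$ is not eventually exponential. The restriction of $\mathcal R_0$ to $(-r,\infty)$, together with $\nu_0^\ell$ and $\la(\cdot)$, determines $X$ for initial states in $\sS_w$ if and only if $w\le L_r$. For non-exponential phase-type patience this means $r\ge w$, so that nothing is forgotten.
\end{coro}

This is also proved in Section \ref{secProof}.

\section{Fluid models with the same residual-time processes}\label{secRigid}

We label the initial fluid in queue by its position $q\in(0,Q(0))$, counted from the back of the line. Its elapsed waiting time and its residual survival function are
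\[
a(q)\doteq\inf\{y:\xi_0[0,y]\ge q\},\qquad S_q\doteq\bG_{a(q)} .
\]
The function $a$ is strictly increasing and left-continuous, and it maps Lebesgue measure to $\xi_0$. In this section $\chi(0)=\infty$ is allowed.

\subsection{Two lemmas on the initial content}

Assume first that $H=\infty$, and put $Y(t)\doteq\int_0^t\bG(t-s)\la(s)ds=\eta_t[0,t]$. By \eqref{eta}, the part of $\eta_t$ on $(t,\infty)$ is the image of $S_q(t)dq$ under $q\mapsto a(q)+t$. Define $J(t)\in[0,Q(0)]$ by
\begin{equation}\label{J}
\int_0^{J(t)}S_q(t)\,dq=(Q(t)-Y(t))^+ .
\end{equation}
Then $\xi_t$ has two parts. The part on $[0,t]$ depends only on $\la(\cdot)$ and $Q(t)$. The part on $(t,\infty)$ consists of the labels $q<J(t)$. Its contributions to $\xi^\ell_t(x,\infty)$ and to $R(t)$ are, respectively,
\begin{equation}\label{contrib}
\int_0^{J(t)}S_q(t+x)\,dq\qquad\text{and}\qquad-\int_0^t\!\!\int_0^{J(s)}S_q'(s)\,dq\,ds .
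\end{equation}
The function $J$ is continuous, because $S_q(t)$ is positive and continuous in $t$. It is non-increasing by Remark \ref{known}, because $J(t)=\xi_0[0,(\chi(t)-t)^+]$. Let $t_*\doteq\inf\{t:J(t)=0\}$.

\begin{lemma}\label{drain}
Let $H=\infty$ and $Q(0)>0$. Then $t_*<\infty$, and
\begin{equation}\label{dK}
dK(s)=-S_{J(s)}(s)\,dJ(s)\qquad\text{on }[0,t_*].
\end{equation}
\end{lemma}

\noindent{\it Proof.} Let $t<t_*$. No new arrival has entered service by time $t$, so the new arrivals contribute $Y(t)$ to $Q(t)$ and $E(t)-Y(t)$ to $R(t)$. Put $\theta(q)\doteq\inf\{s:J(s)\le q\}$. Then $q<J(s)$ if and only if $s<\theta(q)$. By \eqref{bal}, \eqref{contrib} and Fubini's theorem,
\begin{align*}
K(t)&=Q(0)-\int_0^{J(t)}S_q(t)\,dq+\int_0^{Q(0)}\big(S_q(t\wedge\theta(q))-1\big)dq\\
&=\int_{J(t)}^{Q(0)}S_q(\theta(q))\,dq .
\end{align*}
The map $\theta$ carries Lebesgue measure to $-dJ$, and $J(\theta(q))=q$ whenever $\theta(q)<\infty$. This gives \eqref{dK} on $[0,t_*)$, and also $K\le Q(0)$ there. If $t_*=\infty$, then $Q>0$ and $B=1$ at all times. But $K$ is then bounded, and \eqref{nul} gives $B(t)\to0$. So $t_*<\infty$, and \eqref{dK} extends to $t_*$ by continuity. ~~~\bsq

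\medskip
Next we determine when two elapsed times give the same residual distribution. Call $p>0$ an {\it eventual period} if $H=\infty$ and $h(x+p)=h(x)$ for a.e.\ $x$ in some half-line $[T,\infty)$. (For $T=0$ this is the almost-lack-of-memory property of \cite{CD}.) Let $T\ge0$ be the least such number. It does not depend on $p$. Indeed, if $p'$ is another eventual period, then for a.e.\ $x\ge T$ and large $n$,
\[
h(x+p')=h(x+p'+np)=h(x+np)=h(x).
\]
For $y<y'$ we have
\begin{equation}\label{same}
\bG_y=\bG_{y'}\quad\Longleftrightarrow\quad y'-y\text{ is an eventual period and }y\ge T .
\end{equation}
When $H=\infty$ this follows from $\bG_y(x)=\exp(-\int_y^{y+x}h)$. When $H<\infty$ both sides are false, since $\bG_y$ first vanishes at $H-y$.

The periods of a locally integrable function on $\RR$ form a closed subgroup. Applying this to the periodic extension of $h$ from $[T,\infty)$, we find three cases. There may be no eventual period, and then we call $G$ {\it aperiodic}. The eventual periods may be the multiples of a least one. Otherwise every $p>0$ is an eventual period, and $G$ is eventually exponential.

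\begin{lemma}\label{titch}
Suppose that $\xi_0^\ell=\tilde\xi_0^\ell$. If $H<\infty$, then $\xi_0=\tilde\xi_0$. If $G$ has an eventual period, then $\xi_0=\tilde\xi_0$ on $[0,T]$.
\end{lemma}

\noindent{\it Proof.} The measure $\sigma\doteq(\xi_0-\tilde\xi_0)/\bG$ is locally finite on $[0,H)$, and $\int\bG(x+y)\sigma(dy)=0$ for $x\ge0$, with absolute convergence. In the first case let $b\doteq H$ and $u\doteq\bG$. In the second case we may assume $T>0$, and we let $b\doteq T$ and $u(x)\doteq\bG(x+p)-\bG_T(p)\bG(x)$ for an eventual period $p$.

In both cases $u$ is continuous, vanishes on $[b,\infty)$, and does not vanish identically on any interval $(b-\ep,b)$. Also $\int u(x+y)\sigma(dy)=0$ for $x\ge0$. With $\check u(v)\doteq u(b-v)$ and $x=b-v$, this reads
\[
\int_{[0,v]}\check u(v-y)\,\sigma(dy)=0,\qquad 0\le v<b .
\]
By Titchmarsh's convolution theorem \cite{Ti}, if a convolution on the half-line vanishes on $[0,b)$, the left ends of the supports of its factors add up to at least $b$. The support of $\check u$ begins at $0$. So $\sigma=0$ on $[0,b)$, and the lemma follows since the measures have no atoms. ~~~\bsq

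\subsection{Interchangeable states}

\begin{definition}
Two states are interchangeable if $\nu_0^\ell=\tilde\nu_0^\ell$, $|\xi_0|=|\tilde\xi_0|$, and $S_q=\tilde S_q$ for a.e.\ $q\in(0,|\xi_0|)$.
\end{definition}

By left-continuity, the last equality then holds for every such $q$.

\begin{theorem}\label{rigid}
Two solutions with the same arrival rate satisfy $(\xi^\ell_t,\nu^\ell_t)=(\tilde\xi^\ell_t,\tilde\nu^\ell_t)$ for all $t\ge0$ if and only if their initial states are interchangeable. For aperiodic $G$ this means that $\xi_0=\tilde\xi_0$ and $\nu_0^\ell=\tilde\nu_0^\ell$.
\end{theorem}

\noindent{\it Proof.} The last sentence follows from \eqref{same}.

Suppose that the states are interchangeable. Take $K$ and $Q$ from the first solution, and use them to define $\tilde\eta$, $\tilde\nu$ and $\tilde\xi$ from the second state. By \eqref{nul}, $\tilde\nu^\ell_t=\nu^\ell_t$, so $\tilde B=B$. If $H<\infty$, then $\tilde\xi_0=\xi_0$ and the queue is unchanged. If $H=\infty$, then $|\tilde\eta_t|=|\eta_t|$, and \eqref{J} gives the same $J$. By \eqref{contrib} we get the same $\xi_t^\ell$ and the same $R$. In both cases Definition \ref{model} is satisfied. By uniqueness we have constructed the second solution, and it has the required residual-time processes.

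Conversely, suppose that the residual-time processes agree. By Lemma \ref{titch} we may assume $H=\infty$, and we may also assume $Q(0)>0$. We have $Q=\tilde Q$ and $B=\tilde B$. Hence $K=\tilde K$ by \eqref{ren}, and $t_*=\tilde t_*$ by \eqref{J}. The contributions of new arrivals agree, so
\begin{equation}\label{tails}
\int_0^{J(t)}S_q(u)\,dq=\int_0^{\tilde J(t)}\tilde S_q(u)\,dq,\qquad 0\le t\le t_*,\quad u\ge t .
\end{equation}
By Lemma \ref{drain}, this says that
\[
\int_t^{t_*}\frac{S_{J(s)}(u)}{S_{J(s)}(s)}\,dK(s)=\int_t^{t_*}\frac{\tilde S_{\tilde J(s)}(u)}{\tilde S_{\tilde J(s)}(s)}\,dK(s).
\]
For each rational $u>0$, let $t$ range over $[0,u\wedge t_*]$. It follows that for $dK$-a.e.\ $s\in(0,t_*)$ the two integrands agree for all rational $u>s$, and then for all $u\ge s$. Discarding another $dK$-null set, we may assume that $J(s)$ and $\tilde J(s)$ lie in $(0,Q(0))$. Fix such an $s$, and put $y\doteq a(J(s))$ and $\tilde y\doteq\tilde a(\tilde J(s))$. We have shown that $\bG_{y+s}=\bG_{\tilde y+s}$.

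We claim that $\bG_y=\bG_{\tilde y}$. By symmetry it is enough to treat $y<\tilde y$. Then $\tilde y-y$ is an eventual period by \eqref{same}, and we need $y\ge T$. If $y<T$, Lemma \ref{titch} gives $a=\tilde a$ on $(0,J(s)]$. Then \eqref{tails} with $u=t=s$ forces $\tilde J(s)=J(s)$, and so $\tilde y=y$. This contradiction proves the claim.

Thus $S_{J(s)}=\tilde S_{\tilde J(s)}$ for $dK$-a.e.\ $s\in(0,t_*)$. By \eqref{dK}, $dJ=d\tilde J$, so $J=\tilde J$. On $[0,t_*]$ the measures $dK$ and $-dJ$ have the same null sets, and $J$ carries $-dJ$ to Lebesgue measure on $(0,Q(0))$. Hence $S_q=\tilde S_q$ for a.e.\ $q$. ~~~\bsq

\subsection{Connection with Zhang's fluid model}

Let the arrival rate be a constant $\la>0$. For $0\le z<\infty$ put $\pi_z(dy)\doteq\la\bG(y)\bone_{[0,z]}(y)dy$. Kang and Pang \cite[Theorem 3.2]{KP} proved that a solution has a counterpart in Zhang's fluid model if and only if there are numbers $z_t\in[0,\infty)$ such that
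\begin{equation}\label{Z}
\xi^\ell_t(x,\infty)=\la\int_0^{z_t}\bG(x+y)\,dy,\qquad R(t)=\la\int_0^tG(z_s)\,ds,\qquad x,t\ge0 .
\end{equation}
(We have rewritten their two conditions using their formulas for $\xi^\ell_t$ and $R$.) They showed that $\xi_0=\pi_z$ is sufficient \cite[Corollary 3.1]{KP}. We can now give all solutions.

\begin{coro}\label{zhang}
Condition \eqref{Z} holds if and only if, for some $z\in[0,\infty)$, the measure $\xi_0$ has the following form.

$(i)$ If $G$ is aperiodic, $\xi_0=\pi_z$.

$(ii)$ If $G$ is eventually exponential, $\xi_0=\pi_z$ on $[0,T]$ and $|\xi_0|=|\pi_z|$.

$(iii)$ If $G$ has a least eventual period $p$, $\xi_0$ is the image of $\pi_z$ under $y\mapsto y+p\,n(y)$, where $n:(0,z)\to\{0,1,2,\dots\}$ is non-decreasing and $n(y)=0$ for $y<T$.

\noindent In particular, the condition does not depend on $\nu_0$ or on $G^s$.
\end{coro}

\noindent{\it Proof.} We first show that \eqref{Z} holds if and only if $(\xi_0,\nu_0)$ is interchangeable with $(\pi_z,\nu_0)$ for some $z$. The solution started from $(\pi_z,\nu_0)$ has $\eta_t=\pi_{z+t}$ and $\xi_t=\pi_{\chi(t)}$. So it satisfies \eqref{Z} with $z_t=\chi(t)$. An interchangeable state gives the same $\xi^\ell$, $Q$ and $K$, hence the same $R$, and therefore satisfies \eqref{Z} too.

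Conversely, assume \eqref{Z}. Put $z\doteq z_0$ and $\tilde\eta_t\doteq\pi_{z+t}$, and keep $\nu$, $K$ and $Q$. Then
\[
|\tilde\eta_t|=\xi_0^\ell(t,\infty)+\la\int_0^t\bG(y)\,dy=|\eta_t|\ge Q(t)=|\pi_{z_t}| .
\]
So $\tilde\xi_t=\pi_{z_t}$, and $\int h\,d\tilde\xi_t=\la G(z_t)$. By \eqref{Z}, $\tilde R=R$ and $\tilde\xi^\ell=\xi^\ell$. We have thus obtained the solution started from $(\pi_z,\nu_0)$, and Theorem \ref{rigid} shows that the two states are interchangeable.

Cases (i) and (ii) now follow from \eqref{same}. In case (iii), the quantile function of $\pi_z$ is a homeomorphism onto $(0,z)$. So by \eqref{same}, interchangeability means that $\xi_0$ is the image of $\pi_z$ under a nonnegative increasing map $y\mapsto y+p\,n(y)$, where $n$ is integer-valued and both $y$ and $y+p\,n(y)$ are at least $T$ whenever $n(y)\ne0$. For $0<y'-y<p$, monotonicity gives $n(y')-n(y)>-1$. So $n$ is non-decreasing. Nonnegativity of the map gives $n(y)\ge0$ for $y<p$, and hence for all $y$. Conversely, every $n$ as in (iii) yields such a map. ~~~\bsq

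\medskip
In case (iii), the arrivals before time zero came at rate $\la$, apart from pauses whose lengths are multiples of $p$ and a constant rescaling of the rate before each pause.

\section{Sensitivity to the residual initial data}\label{secSens}

Let $H=\infty$, let $m$ be the mean service time, and fix $0<w<\infty$. Take the constant arrival rate $\la\doteq1/(m\bG(w))$, and let $\nu^*(dy)\doteq m^{-1}\bG^s(y)dy$. Then $(\pi_w,\nu^*)$ is an overloaded equilibrium, with $K(t)=t/m$, $\chi(t)=w$ and $Q(t)=Q^*\doteq|\pi_w|$. We perturb it to
\begin{equation}\label{pert}
\xi_0(dy)=(\la+f(y))\bG(y)\bone_{[0,w]}(y)\,dy,\qquad\nu_0=\nu^*,\qquad|f|\le\la/2 .
\end{equation}
The largest resulting change in $\xi_0^\ell(x,\infty)$ is
\[
\delta(f)\doteq\sup_{x\ge0}\Big|\int_0^w\bG(x+y)f(y)\,dy\Big| .
\]
Let $\omega(\delta)$ be the supremum of $\max_{t\le w}|Q(t)-Q^*|$ over the states \eqref{pert} with $\delta(f)\le\delta$. For exponential patience, $Q'=\la-1/m-hQ$ with $h$ constant, and so $\omega(\delta)\le\delta$.

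\begin{theorem}\label{unstable}
Suppose that $H=\infty$, that $\bG\in C^\infty(0,\infty)$, and that each derivative of $\bG$ is bounded on $[y,\infty)$ for each $y>0$. Choose $w$ with $h'(w)\ne0$, as is possible unless $G$ is exponential. Then
\[
\lim_{\delta\downarrow0}\omega(\delta)/\delta^\alpha=\infty\qquad\text{for every }\alpha>0 .
\]
If moreover $\bG$ extends to a bounded holomorphic function on a sector around $(0,\infty)$, then there is $c>0$ such that $\omega(\delta)\ge c\,(\log(1/\delta))^{-3}$ for all small $\delta$.
\end{theorem}

The sector condition holds for the lognormal, Weibull and gamma distributions, and for the Pareto distributions $\bG(x)=(1+x)^{-\beta}$.

\medskip
\noindent{\it Proof.} Let $f$ be a step function supported in $[w/3,2w/3]$, with $|f|\le\la/2$ and with $f=\la/2$ on some interval of length $d$. We first show that for all small $d$,
\begin{equation}\label{cubic}
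\max_{t\le w}|Q(t)-Q^*|\ge c\,d^3-\delta(f).
\end{equation}
Here and below, the positive constants $c,C$ and the threshold for $d$ do not depend on $f$.

For $t<t_*$ we have $B(t)=1$, so $K(t)=t/m$ by \eqref{ren}. Put $y(t)\doteq\chi(t)-t$ and $\Delta(t)\doteq\chi(t)-w$. Since $J(t)=\xi_0[0,y(t)]$, equation \eqref{dK} becomes
\[
-y'(t)=\frac{\la\bG(w)}{(\la+f(y(t)))\,\bG(w+\Delta(t))},\qquad y(0)=w,
\]
except at finitely many times. This is the head-of-line equation of Liu and Whitt \cite{LW}. It gives $\Delta=0$ on $[0,w/3]$.

Let $t_1$ be the first time at which $|\Delta|=d/10$. Before $t_1$, and for small $d$, the speed $|y'|$ is at most $3$, and it is at most $3/4$ where $f=\la/2$. Crossing the interval of length $d$ at that speed takes time at least $4d/3$. This would increase $\Delta=y+t-w$ by at least $d/3$. So $t_1$ comes before the crossing is complete. Therefore $t_1<t_*$ and $w/3\le t_1\le w$, and $|\Delta'|\le2$ a.e.\ on $[0,t_1]$.

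By \eqref{J} and \eqref{dK}, for $t\le t_1$,
\[
Q(t)=Y(t)+\xi_0^\ell(t,\infty)-\frac1m\int_0^t\bG_{\chi(s)}(t-s)\,ds .
\]
Subtracting the same identity for the equilibrium gives $|Q(t)-Q^*|\ge|V(t)|/m-\delta(f)$, where
\[
V(t)\doteq\int_0^t(\bG_{\chi(s)}-\bG_w)(t-s)\,ds .
\]
Since $\bG_y(0)=1$ and $\bG_y'(0)=-h(y)$,
\begin{equation}\label{V}
V''(t)=h(w)-h(\chi(t))+\int_0^t(\bG''_{\chi(s)}-\bG''_w)(t-s)\,ds .
\end{equation}
As $h'(w)\ne0$, this yields $|\Delta(t)|\le C|V''(t)|+C\int_0^t|\Delta(s)|ds$ on $[0,t_1]$ for small $d$. By Gronwall's inequality, $\max_{[0,t_1]}|V''|\ge cd$. By \eqref{V} and the bound on $\Delta'$, the function $V''$ is Lipschitz on $[0,t_1]$ with a constant $C$. Hence $V''$ has constant sign and modulus at least $cd/2$ on a subinterval of length $cd/(2C)$. The second difference of $V$ over that subinterval shows that $\max_{[0,t_1]}|V|$ is at least a constant times $d^3$. This proves \eqref{cubic}.

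Now let $k\ge3$ be an integer with $(k+1)d\le w/3$, let $j\doteq\lfloor k/2\rfloor$, and take
\[
f\doteq\frac\la2\binom kj^{-1}\sum_{i=0}^k(-1)^{i-j}\binom ki\bone_{[w/3+id,\;w/3+(i+1)d)} .
\]
This $f$ satisfies the hypotheses of \eqref{cubic}. Let $M_k\doteq\sup_{y\ge w/3}|\bG^{(k)}(y)|$. On $[w/3,\infty)$, a $k$th difference of $\bG$ with step $d$ is at most $M_kd^k$ in modulus. Hence $\delta(f)\le\la M_kd^{k+1}$.

For fixed $k$, choose $d$ by $\la M_kd^{k+1}=\delta$. Then \eqref{cubic} gives $\omega(\delta)\ge c_k\delta^{3/(k+1)}-\delta$ for small $\delta$, with $c_k>0$. Since $k$ is arbitrary, the first assertion follows.

Under the sector condition, Cauchy's estimates give $M_k\le A^{k+1}k!$ for some $A$. Take $d\doteq\min\{w/3,1/(eA)\}/(k+1)$, so that $\delta(f)\le\la e^{-k}$. The choice $k=\lceil\log(\la/\delta)\rceil$ in \eqref{cubic} proves the second assertion. ~~~\bsq

\section{Proof of Theorem \ref{main}}\label{secProof}

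The main step is to show that, unless $G$ is eventually exponential, every smooth change in the arrival history of the waiting fluid can affect the later content.

\begin{prop}\label{detect}
Suppose that $H=\infty$ and $G$ is not eventually exponential. Let $b>0$, and let $f\in C_c^\infty(0,b)$ be real and nonzero. There are a time $t_0>b$ and a positive piecewise continuous arrival rate $\la(\cdot)$ with the following property. For all sufficiently small $\ep>0$, the rate $\la^\ep(s)\doteq\la(s)+\ep f(t_0-s)$ is positive, the solutions started empty with rates $\la$ and $\la^\ep$ satisfy
\begin{equation}\label{att0}
\nu^\ep_{t_0}=\nu_{t_0},\qquad\chi^\ep(t_0)=\chi(t_0)=b,\qquad(\xi^\ep_{t_0}-\xi_{t_0})(dy)=\ep f(y)\bG(y)\,dy,
\end{equation}
and $X^\ep(t)\ne X(t)$ for some $t>t_0$.
\end{prop}

\noindent{\it Proof.} {\it Step 1: solutions with a prescribed head of the line.} Choose $t_1$ with $0<G^s(t_1)<1$. Let $\kappa$ equal the constant $\kappa_0\doteq1/\int_0^{t_1}\bG^s(x)dx$ on $[0,t_1]$, and continue it as the locally bounded solution of
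\[
\kappa(t)=\int_0^tg^s(t-s)\kappa(s)\,ds,\qquad t>t_1 .
\]
Then $\kappa$ is continuous on $(t_1,\infty)$, and $\kappa(t_1+)=\kappa_0G^s(t_1)>0$. It has no first zero, since the right side would be positive there. So $\kappa>0$. The function $\int_0^t\bG^s(t-s)\kappa(s)ds$ increases to $1$ on $[0,t_1]$. Its derivative is $\kappa-g^s*\kappa$, so it equals $1$ afterwards.

Put $t_0\doteq t_1+2b$ and fix a speed $v>0$. Let $\varsigma$ be the continuous piecewise linear function with $\varsigma(0)=0$ and with slopes $1$, $1/2$, $v$ and $1$ on the intervals
\[
[0,t_1],\qquad[t_1,t_0],\qquad[t_0,t_0+b/v],\qquad[t_0+b/v,\infty).
\]
Then $\varsigma(t_0)=t_0-b$ and $\varsigma(t_0+b/v)=t_0$, and $\varsigma(t)<t$ for all $t>t_1$. Define $\la$ and $Q$ by
\begin{equation}\label{design}
\la(\varsigma(t))\,\varsigma'(t)\,\bG(t-\varsigma(t))=\kappa(t),\qquad Q(t)\doteq\int_{\varsigma(t)}^t\bG(t-s)\la(s)\,ds,
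\end{equation}
using right derivatives at the corners. The rate $\la$ is positive and piecewise continuous, and this $Q$ corresponds to $\chi(t)=t-\varsigma(t)$. By Fubini's theorem, $R(t)=\int_0^tG\big((t\wedge\varsigma^{-1}(s))-s\big)\la(s)ds$. Therefore
\[
E(t)-Q(t)-R(t)=\int_0^{\varsigma(t)}\bG(\varsigma^{-1}(s)-s)\la(s)\,ds=\int_0^t\kappa(s)\,ds .
\]
So $Q$ and $K\doteq\int_0^\cdot\kappa$ give the solution started empty.

On $(t_0-b,t_0)$ the rate $\la$ lies between two positive constants, so $\la^\ep>0$ for small $\ep$. Since $\la^\ep=\la$ on $[0,\varsigma(t_0)]$, the first equation in \eqref{design} also holds for $\la^\ep$ when $t\le t_0$. The same computation shows that the perturbed solution has the same $K$ and $\chi$ on $[0,t_0]$. This proves \eqref{att0}, for every $v$.

\smallskip
{\it Step 2: a consequence of equal contents.} Suppose that the proposition is false. Then for every $v\ne1$ there is a sequence $\ep\downarrow0$ along which $X^\ep=X$ on $[t_0,\infty)$. Fix $v\ne1$ and restart both solutions at $t_0$. From now on $t$ is the time since $t_0$. The restarted solutions have the same arrival rate, the same initial service measure, and the same $Q$ and $B$. So they have the same $K$ by \eqref{ren}, and the same $R$ by \eqref{bal}.

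Let $\gamma(y)\doteq\la(t_0-y)$ for $0<y<b$. For $0<t<b/v$ put $y_t\doteq\chi(t)-t=b-vt$ and $y^\ep_t\doteq\chi^\ep(t)-t$. Since $Q(t)>Y(t)$, we have $0<y^\ep_t\le b$. The new arrivals contribute equally to the two queues and to the two abandonment rates. Hence, for a.e.\ such $t$ and all $\ep$ in the sequence,
\begin{align*}
\int_0^{y^\ep_t}\bG(y+t)(\gamma+\ep f)(y)\,dy&=\int_0^{y_t}\bG(y+t)\gamma(y)\,dy,\\
\int_0^{y^\ep_t}g(y+t)(\gamma+\ep f)(y)\,dy&=\int_0^{y_t}g(y+t)\gamma(y)\,dy .
\end{align*}
The first equation gives $y^\ep_t-y_t=O(\ep)$. Define
\[
\Psi(z,t)\doteq\int_0^z\big(h(y+t)-h(z+t)\big)\bG(y+t)f(y)\,dy ,
\]
which does not depend on $v$. Multiply the first equation by $h(y_t+t)$ and subtract it from the second. The result is
\[
\ep\,\Psi(y_t,t)=-\int_{y_t}^{y^\ep_t}\big(h(y+t)-h(y_t+t)\big)\bG(y+t)(\gamma+\ep f)(y)\,dy .
\]
The right side is $o(\ep)$ if $y_t+t=b+(1-v)t$ is a Lebesgue point of $h$. Since $v\ne1$, this is the case for a.e.\ $t$. Thus
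\begin{equation}\label{lines}
\Psi(b-vt,t)=0\qquad\text{for a.e.\ }t\in(0,b/v).
\end{equation}

\smallskip
{\it Step 3: varying the speed.} The map $(v,t)\mapsto(b-vt,t)$ is a diffeomorphism from $\{v>0,\ 0<t<b/v\}$ onto $(0,b)\times(0,\infty)$. By \eqref{lines} and Fubini's theorem, $\Psi=0$ a.e.\ on this strip. Put
\[
W(z,t)\doteq\int_0^z\bG(y+t)f(y)\,dy .
\]
For fixed $z$, the ratio $W(z,t)/\bG(z+t)$ is locally absolutely continuous in $t$, with derivative $-\Psi(z,t)/\bG(z+t)$. So it is constant in $t$ for a.e.\ $z$, and by continuity for every $z$. That is,
\[
W(z,t)=c(z)\,\bG(z+t),\qquad0<z<b,\quad t\ge0 .
\]
The function $c(z)=W(z,0)/\bG(z)$ is continuous, and it is not identically zero because $f\ne0$. On an interval $I$ where $c$ has no zero,
\[
\partial_zW(z,t)=f(z)\bG(z+t)=\frac{f(z)}{c(z)}\,W(z,t).
\]
The coefficient does not depend on $t$. So the functions $W(z,\cdot)$, $z\in I$, are multiples of one another, and $\bG_z$ is the same for all $z\in I$. By \eqref{same}, every small $p>0$ is an eventual period. Hence $G$ is eventually exponential, which is a contradiction. ~~~\bsq

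\medskip
\noindent{\it Proof of Theorem \ref{main}.} Statement (a) implies (b), since $X(t)=|\xi^\ell_t|+|\nu^\ell_t|$.

Assume (c), and take two states in $\sS_w$ with the same residual measures. If $H<\infty$, then $\xi_0=\tilde\xi_0$ by Lemma \ref{titch}. If $H=\infty$ and $w\le L$, then $(\xi_0-\tilde\xi_0)/\bG$ is a finite signed measure on some $[0,b]$ with $b<L$, and it solves \eqref{ker} with $r=0$. So again $\xi_0=\tilde\xi_0$. If $G$ is eventually exponential, then $|\xi_0|=|\tilde\xi_0|$, and the two measures agree on $[0,T]$ by Lemma \ref{titch}. For each $q$, the numbers $a(q)$ and $\tilde a(q)$ are then either equal or both at least $T$, so $S_q=\tilde S_q$. In every case the states are interchangeable, and Theorem \ref{rigid} gives (a).

Finally, suppose that (c) fails. Then $L<w$, and in particular $H=\infty$. Choose $b\in(L,w)$ and a real nonzero $f\in C_c^\infty(0,b)$ that solves \eqref{ker} with $r=0$. Apply Proposition \ref{detect}. By \eqref{att0}, the two states at time $t_0$ lie in $\sS_w$ and have the same residual measures. The arrival rates agree after $t_0$, and the total contents do not. This proves the last assertion of the theorem. Restarting at $t_0$ shows that (b) fails. ~~~\bsq

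\medskip
\noindent{\it Proof of Corollary \ref{virtual}.} Two states in $\sS_w$ have the same virtual queue on $(-r,\infty)$ exactly when $(\xi_0-\tilde\xi_0)/\bG$ solves \eqref{ker}. If $w\le L_r$, this forces $\xi_0=\tilde\xi_0$, and Theorem \ref{rigid} applies. If $w>L_r$, choose $b\in(L_r,w)$ and apply Proposition \ref{detect} to a real nonzero solution $f\in C_c^\infty(0,b)$ of \eqref{ker}. The statement on phase-type distributions follows from Corollary \ref{examples}(ii). ~~~\bsq

\end{document}
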